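# The minimax regret of online robust non-stationary estimation in convex models

Claude

*Autonomous unpublished manuscript*

**Abstract**

A parameter $\theta(P_t)$ is to be tracked from one sample per round, while $P_t$ moves within a known class and a causal adversary replaces some of the samples. Regret bounds for this problem have been derived for one family of losses at a time. We give a general formula. Let $N(\rho,\epsilon)$ be the number of i.i.d., $\epsilon$-contaminated samples needed to estimate $\theta$ within $\rho$. Suppose that the class is convex and that the parameter is stable under mixing, as affine functionals, quantiles and well-conditioned M-estimands are. With horizon $T$, drift $\Phi$ and $\Lambda$ corruptions, the minimax regret in any norm is

$$\sup_{\rho,\epsilon>0}\ \min\Big\{\rho T,\ (\rho+\Phi)N(\rho,\epsilon),\ \rho(1+\Lambda)/\epsilon\Big\},$$

up to logarithms of $T$ and a factor subpolynomial in the dimension. One algorithm attains this value with high probability for all $\Phi$ and $\Lambda$, without knowing either. For continuous real parameters we remove the stability condition. The formula shows that amounts of drift and corruption that each allow sublinear regret can together force linear regret. The results are information-theoretic: the algorithm is not computationally efficient.

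## 1 Introduction

An estimator that monitors a data stream has to cope with noise, with changes in the source, and with corrupted records. Sankararaman and Narayanaswamy [1] put these difficulties into one model and analyzed clipped SGD for strongly convex losses. Their upper and lower bounds differ whenever drift or corruption is present. They asked for the optimal regret, and whether the best tuning can be found without knowing how much drift and corruption there is. They also identified the obstacle: a real change is at first indistinguishable from a run of outliers.

Their model makes sense for any statistical parameter. It charges only for movement of the parameter, so the rest of the distribution may change freely in every round. We answer both questions at this level of generality, for a known convex class of distributions. The optimal regret is determined by the sample complexity of the ordinary i.i.d. problem, and attaining it requires no knowledge of the drift or the number of corruptions.

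### 1.1 Problem Setup

An estimation problem consists of a Polish space $\mathcal X$, a class $\mathcal P$ of distributions on it, and a map $\theta$ from $\mathcal P$ to a normed space. Throughout, $T\ge2$, and $c,C$ denote positive absolute constants.

**Sequential interaction protocol:** A *stream* is a process $(P_t,Z_t,X_t)_{t\le T}$ with a filtration $(\mathcal F_t)$. The distribution $P_t\in\mathcal P$ is $\mathcal F_{t-1}$-measurable. Given $\mathcal F_{t-1}$, the clean sample $Z_t$ has law $P_t$. Both $Z_t$ and the observation $X_t$ are $\mathcal F_t$-measurable. The algorithm sees $X_{1:t}$ and outputs $\theta_t$. This is the causal adversary of [1], who may now also choose $P_t$ adaptively.

**Regret, drift and corruptions:** With $\theta_t^*=\theta(P_t)$, put

$$\mathrm{Reg}_T=\sum_{t=1}^T\|\theta_t-\theta_t^*\|,\qquad \Phi_T=\sum_{t=2}^T\|\theta_t^*-\theta_{t-1}^*\|,\qquad \Lambda_T=\sum_{t=1}^T\mathbf 1\{X_t\ne Z_t\}.$$

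Let $\mathcal S(T,\Phi,\Lambda)$ be the set of laws of streams with $\Phi_T\le\Phi$ and $\Lambda_T\le\Lambda$ almost surely. We call $\Phi$ and $\Lambda$ the *budgets*. The minimax regret $\mathfrak R(T,\Phi,\Lambda)$ is the infimum, over possibly randomized algorithms, of the largest expected regret on this set.

**Stationary sample complexity:** $N(\rho,\epsilon)\in\{0,1,\dots,\infty\}$ is the least $n$ for which some randomized estimator satisfies

$$Q^{\otimes n}\big(\|\hat\theta-\theta(P)\|\le\rho\big)\ge\tfrac23\quad\text{whenever }P\in\mathcal P\text{ and }\mathrm{TV}(P,Q)\le\epsilon.$$

### 1.2 Main Contributions

1. **A formula for the minimax regret.** Theorems 2.3 and 5.1 determine $\mathfrak R$ from $N$ for all budgets. They require no loss function, smoothness or particular rate of convergence.

2. **Adaptation to both budgets.** The algorithm of Theorem 5.1 knows neither budget. Its guarantee holds with high probability in terms of the realized $\Phi_T$ and $\Lambda_T$.

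3. **What cannot be tracked.** A parameter whose level sets are not convex has linear regret even when it never moves. For real parameters, adding this obstruction to the formula gives the minimax regret with no stability assumption (Corollary 5.3).

4. **Proof techniques.** We repeatedly compress a description of the parameter, using the mere existence of an i.i.d. estimator. We then show that a wrong guess of the budgets can be rejected at the price of one stationary test, however many changes the stream contains.

| Work | Problems covered | Corruptions | Needs the budgets | Matching lower bound |
|---|---|---|---|---|
| [2] | Convex or strongly convex costs | None | Yes | Yes |
| [3] | Strongly convex or Lipschitz losses | None | No | Up to logarithms |
| [4] | Convex losses, heavy tails | None | No | Yes |
| [1] | Strongly convex losses, heavy tails | Causal | For the best tuning | No |
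| Theorem 5.1 | Stable parameters of convex models | Causal | No | Up to logarithms and $L$ in (2) |

Table 1: Guarantees under drift. The first three rows measure regret in excess loss.

### 1.3 Motivating application

A monitoring system may report a latency quantile, a second-moment matrix in operator norm, or a whole traffic distribution in Wasserstein distance. Its assumptions are typically moment bounds, smoothness bounds or a known noise channel, all of which define convex classes. Theorem 5.1 turns any i.i.d. guarantee for such a task into a tracking guarantee. Theorem 2.3 does the same for lower bounds.

**Organization of the Paper:** Section 2 states the assumptions and lower bounds. Section 3 describes the algorithm. Section 4 treats streams of known law, and Section 5 the general case. Sections 6 to 8 contain remarks, related work and open problems. Proofs are in Sections 9 to 14.

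## 2 Formalizing the desiderata

### 2.1 Model Assumptions

**Assumption 2.1 (Convex model).** $\mathcal P$ is convex and weakly compact, and $\theta$ is continuous. The set $\Theta=\theta(\mathcal P)$ has diameter $D>0$.

Heavy tails are allowed. An example is the mean over all laws on $\mathbb R^d$ with a given bound on a moment of order greater than one.

**Assumption 2.2 (Stability under mixing).** There are $K\ge1$ and $\Delta\ge0$ with the following property. If $a\in\Theta$ and $\bar P$ is a finite mixture of distributions $P\in\mathcal P$ satisfying $\|\theta(P)-a\|\le r$, then $\|\theta(\bar P)-a\|\le Kr+\Delta$.

Affine parameters in any norm, and quantiles, have $K=1$ and $\Delta=0$. Unconstrained minimizers of risks with condition number $\kappa$ have $K=\sqrt\kappa$ and $\Delta=0$ (Section 14). We speak of the *Hilbert case* when $\theta$ is affine with values in a Hilbert space.

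Let $\Theta_0\subseteq\Theta$ be a smallest $D/(3T)$-net, and put $\mathcal H=\max\{3,\ln|\Theta_0|\}$. Apart from logarithms, our bounds differ by the factor

$$L=K^2\exp\Big(3\sqrt{\ln(K+1)\ln\mathcal H}\Big),\qquad\text{or } L=(\ln\mathcal H)^{3/2}\text{ in the Hilbert case.}\tag{2}$$

In dimension $p$ we have $\mathcal H=O(p\ln T)$, so $L=(p\ln T)^{o(1)}$ for fixed $K$. For nonparametric classes with polynomial metric entropy, $L=T^{o(1)}$.

### 2.2 Target benchmark for algorithm design

Our benchmark is

$$\mathfrak F(T,\Phi,\Lambda)=\sup_{\rho,\epsilon>0}\ \min\Big\{\rho T,\ (\rho+\Phi)N(\rho,\epsilon),\ \frac{\rho(1+\Lambda)}{\epsilon}\Big\}.\tag{1}$$

Since $N=0$ for $\rho\ge D$ and $N\ge1$ for $\rho\le D/3$, we have $D/3\le\mathfrak F\le DT$.

### 2.3 Why is Equation (1) the right benchmark?

An adversary can hold the error at $\rho$ by corrupting an $\epsilon$ fraction of the samples and moving the parameter by about $\rho$ every $N(\rho,\epsilon)$ rounds. It must stop when it runs out of time, drift or corruptions. These are the three terms in (1).

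**Theorem 2.3 (Lower bound).** *Under Assumption 2.1, for all $\Phi\ge0$ and integers $\Lambda\ge0$,*

$$\mathfrak R(T,\Phi,\Lambda)\ge c\,\mathfrak F(T,\Phi,\Lambda)/\ln^2T.$$

*This holds even if the sequence $(P_t)$ must be fixed in advance.*

Some condition on mixtures is unavoidable. Let $\Delta_0$ be the supremum of $\|\theta(\bar P)-a\|$ over all $a\in\Theta$ and all finite mixtures $\bar P$ of distributions with parameter exactly $a$.

**Proposition 2.4.** *Under Assumption 2.1, $\mathfrak R(T,0,0)\ge T\Delta_0/2$. If $\theta$ is real-valued, Assumption 2.2 holds with $K=1$ and $\Delta=\Delta_0$.*

For example, the variance of a distribution on $[0,1]$ is easy to estimate from i.i.d. data. Tracking it costs at least $T/8$, even with no drift and no corruption.

## 3 The predictive plug-in algorithm

Given the law of a stream, define

$$\bar P_t=\mathrm{Law}(Z_t\mid X_{<t}),\qquad \bar Q_t=\mathrm{Law}(X_t\mid X_{<t}),\qquad \vartheta_t=\theta(\bar P_t).$$

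Convexity and compactness give $\bar P_t\in\mathcal P$, so the *plug-in* $\vartheta_t$ is well defined.

Let $G$ be the grid of budgets $g=(\Phi_g,\Lambda_g)=(2^iD/T,\ 2^j-1)$, where $0\le i\le\lceil2\log_2T\rceil$ and $0\le j\le\lceil\log_2(T+1)\rceil$. Order $G$ so that $F_g=\mathfrak F(T,\Phi_g,\Lambda_g)$ is nondecreasing.

> **Algorithm 1 (Plug-in with elimination)**
>
> **Input:** a law $\mathbb P^g\in\mathcal S(T,\Phi_g,\Lambda_g)$ for each $g\in G$, and $\eta\in(0,1)$.
>
> Let $p_t^g$ be the density of $X_{1:t}$ under $\mathbb P^g$ with respect to its law under $|G|^{-1}\sum_{g'}\mathbb P^{g'}$. Take versions with $\sum_gp_t^g=|G|$, and put $p_0^g=1$.
>
> **In round $t$:** select the first $g$ with $p_{t-1}^g\ge\eta$, and output the plug-in $\vartheta_t^g$ of $\mathbb P^g$.

We show that Algorithm 1 performs well under each of its input laws, whatever those laws are. The minimax theorem then supplies one algorithm that needs no input laws.

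## 4 Regret bounds when the law of the stream is known

**Theorem 4.1.** *Under Assumptions 2.1 and 2.2, for every law in $\mathcal S(T,\Phi,\Lambda)$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\sum_{t=1}^T\|\vartheta_t-\theta_t^*\|\le CL\ln^3(T/\delta)\,\big(\mathfrak F(T,\Phi,\Lambda)+T\Delta\big).$$

### 4.1 Proof sketch for Theorem 4.1 and technical innovations

An i.i.d. estimator has no guarantee on a stream. Replacing it by pairwise tests and a union bound would cost a factor $\mathcal H$, which changes the rate in high dimension.

Instead, suppose that a helper describes $\theta_t^*$ using $h$ nats. Among $m$ successive observations, one carries at most about $h/m$ nats on that description. Given the description and the past, this observation is a contaminated sample from a member of $\mathcal P$. Fano's inequality shows that the parameters of these members can be described with about $Nh/m$ nats. Stability makes the shorter description nearly as accurate. After a few repetitions it is short enough to guess.

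The helper now only needs to say when the current guess is wrong. These announcements carry little information, so the plug-in loses little by not hearing them.

## 5 Regret bounds in the general case

**Theorem 5.1 (Main result).** *Under Assumptions 2.1 and 2.2, for every $T$ and $\delta\in(0,1)$ there is a deterministic online algorithm, depending only on $(\mathcal P,\theta,T,\delta)$, such that on every stream, with probability at least $1-\delta$,*

$$\mathrm{Reg}_T\le CL\ln^4(T/\delta)\,\big(\mathfrak F(T,\Phi_T,\Lambda_T)+T\Delta\big).$$

**Corollary 5.2 (The minimax regret).** *If $\Delta=0$, then for all $\Phi\ge0$ and integers $\Lambda\ge0$,*

$$c\,\mathfrak F/\ln^2T\ \le\ \mathfrak R\ \le\ CL\,\mathfrak F\ln^4T.$$

**Corollary 5.3 (All real parameters).** *If $\theta$ is real-valued, Assumption 2.1 alone implies that $\mathfrak R$ equals $\mathfrak F+T\Delta_0$ up to a factor polylogarithmic in $T$.*

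**Corollary 5.4 (Polynomial rates).** *If $q,s\ge1$ and $N(\rho,(\rho/\beta)^s)\le(\alpha/\rho)^q$ for all $\rho<D$, then*

$$\mathfrak F\le\alpha T^{1-1/q}+(\alpha T)^{q/(q+1)}\Phi^{1/(q+1)}+\beta T^{1-1/s}(1+\Lambda)^{1/s}.$$

**Remark 5.5 (Strongly convex losses).** Under Assumption 2.1, let $\theta(P)$ minimize $\mathbb E_P\mathcal L(Z,\cdot)$ over a closed convex Euclidean domain. Suppose that each risk is $\mu$-strongly convex and $\kappa\mu$-smooth, with zero gradient at its minimizer. Suppose also that $\mathbb E_P\|\nabla\mathcal L\|^2\le\sigma^2$ on the domain. Up to $L$ and logarithms, Theorem 5.1 gives regret

$$(\sigma/\mu)\sqrt{T(1+\Lambda_T)}+(\sigma T/\mu)^{2/3}\Phi_T^{1/3}.$$

For comparison, the bound in Table 1 of [1] has order $T^{5/6}+T^{3/4}\Lambda_T+T^{2/3}\Phi_T$, and is attained by an efficient algorithm.

### 5.1 Proof sketch of Theorem 5.1 and technical innovations

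A stream with much drift calls for a fast estimator. A stream with many corruptions may call for a slower, more robust one. When the two disagree, neither can be trusted by default, and the losses are never observed.

We therefore compare the predictions made under different budgets. If two plug-ins differ by more than $2\rho$, then either one law predicts corruption at rate above $\epsilon$, or the two predicted laws of $X_t$ are at squared Hellinger distance at least $c/N(\rho,\epsilon)$. Rounds of the second kind accumulate in a likelihood ratio, wherever they occur. About $N(\rho,\epsilon)\ln(T/\delta)$ of them eliminate a wrong law. This price is paid once per law.

## 6 Insights and remarks

**Drift and corruption do not add.** Let $T\ge4$ and $\theta\in[-1,1]$. Each sample is a sign together with the name of the sensor that produced it. With probability $T^{-1/2}$ the sensor is precise, and the sign has mean $\theta$. Otherwise it is crude, and the sign has mean $T^{-1/3}\theta$. For $\Phi=T^{1/3}$ and $\Lambda=\lceil T^{1/2}\rceil$, Section 14 shows that

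$$\mathfrak F(T,\Phi,0)=O(T^{17/18}),\qquad \mathfrak F(T,0,\Lambda)=O(T^{5/6}),\qquad \mathfrak F(T,\Phi,\Lambda)\ge T/18.\tag{3}$$

Corruption disables the precise sensor, and drift outruns the crude one. So no sum of a drift term and a corruption term describes the minimax regret in general.

**Which tolerances are achievable.** The benchmark of [1] has the form $\alpha\Phi+\gamma+\beta\Lambda$. By (1), the condition

$$N(\rho,\rho/\beta)\le\min\{\alpha,\gamma/\rho\}\quad\text{for all }\rho>\gamma/T$$

implies $\mathfrak F\le\alpha\Phi+\gamma+\beta(1+\Lambda)$. Conversely, suppose $\mathfrak F\le\alpha\Phi+\gamma+\beta\Lambda$ for all budgets. Taking $\Phi=\gamma/\alpha$ and $\Lambda=\lfloor\gamma/\beta\rfloor$ gives $N(\rho,\rho/(6\beta))\le3\min\{\alpha,\gamma/\rho\}$ for $\rho>3\gamma/T$. The price of a unit of drift is thus a stationary sample size.

**Known time horizon.** Restarting at times $2^j$, with failure probabilities $2^{-j}\delta$, removes the need to know $T$ and costs one more logarithm.

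## 7 Related Work

Minimax rates under drift are known for particular losses [2, 3, 4] and for density estimation [5], without adversarial samples. Outliers have been studied in online optimization [6, 7] and in change point detection [8]. Wei and Luo [9] give a black-box reduction for non-stationary reinforcement learning, where rewards are observed.

For real affine functionals on convex classes, two-point bounds determine the stationary risk [10, 11, 12]. Polyanskiy and Wu [12] also treat independent, non-identical observations. For general convex models, Chen et al. [13] characterize sample complexity up to polynomial factors.

Blanc and Valiant [14] reduce adaptive to oblivious contamination for every stationary task, with polynomial overhead. Garg et al. [15] show that non-identical sampling can increase the cost of testing polynomially. Overheads of this kind would change the regret exponents.

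Several ingredients of our proofs are classical:

- testing and localization [16], and the distance-based Fano inequality [17];
- predictive mixtures [18] and the Hellinger affinity bound [19];
- the energy inequality for predictable sums [20];
- the passage from Bayesian to worst-case regret, as in [21];
- selection of the first unrejected candidate, as in [22];
- convexity of level sets, the standard necessary condition for elicitability [23].

Choosing a round of small conditional information is in the spirit of the correlation rounding used in [14].

## 8 Conclusions and Open Problems

For stable parameters of convex models, the i.i.d. sample complexity determines the minimax regret under drift and causal corruption, and the budgets need not be known. Our algorithm uses the class $\mathcal P$, including any moment bounds that define it. It does not meet the time and memory requirements of [1]. Three questions remain.

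- For which problems can (1) be attained efficiently?
- Can $L$ be made polylogarithmic in $\mathcal H$ for every fixed $K$?
- What replaces (1) for non-convex models, or for vector parameters that are not stable?

## References

[1] A. Sankararaman and B. Narayanaswamy. Online robust non-stationary estimation. *NeurIPS*, 2023.

[2] O. Besbes, Y. Gur and A. Zeevi. Non-stationary stochastic optimization. *Operations Research*, 2015.

[3] C. Huang and K. Wang. A stability principle for learning under non-stationarity. arXiv:2310.18304.

[4] V. Aggarwal. Parameter-free dynamic regret under heavy-tailed noise. arXiv:2607.27073.

[5] A. Mazzetto and E. Upfal. Nonparametric density estimation under distribution drift. arXiv:2302.02460.

[6] A. Barik, A. Krishna and V. Y. F. Tan. LEARN: An invex loss for outlier oblivious robust online optimization. arXiv:2408.06297.

[7] J. Zhang and A. Cutkosky. Unconstrained robust online convex optimization. arXiv:2506.12781.

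[8] E. Y. N. Tang, Y. Chen, M. Li and Y. Yu. Online change point detection under heavy-tailedness and contamination. arXiv:2606.09737.

[9] C.-Y. Wei and H. Luo. Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. *COLT*, 2021.

[10] D. Donoho and R. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 1991.

[11] A. Juditsky and A. Nemirovski. Nonparametric estimation by convex programming. *Annals of Statistics*, 2009.

[12] Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

[13] F. Chen, D. Foster, Y. Han, J. Qian, A. Rakhlin and Y. Xu. Assouad, Fano, and Le Cam with interaction. arXiv:2410.05117.

[14] G. Blanc and G. Valiant. Adaptive and oblivious statistical adversaries are equivalent. arXiv:2410.13548.

[15] S. Garg, C. Pabbaraju, K. Shiragur and G. Valiant. Testing with non-identically distributed samples. arXiv:2311.11194.

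[16] L. Le Cam. Convergence of estimates under dimensionality restrictions. *Annals of Statistics*, 1973.

[17] J. Duchi and M. Wainwright. Distance-based and continuum Fano inequalities with applications to statistical estimation. arXiv:1311.2669.

[18] Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 1999.

[19] T. Zhang. From ε-entropy to KL-entropy. *Annals of Statistics*, 2006.

[20] A. Garsia. *Martingale Inequalities*. Benjamin, 1973.

[21] S. Bubeck, O. Dekel, T. Koren and Y. Peres. Bandit convex optimization: √T regret in one dimension. *COLT*, 2015.

[22] O. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 1990.

[23] N. Lambert, D. Pennock and Y. Shoham. Eliciting properties of probability distributions. *EC*, 2008.

[24] K. Fan. Minimax theorems. *PNAS*, 1953.

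[25] A. Rakhlin, O. Shamir and K. Sridharan. Making gradient descent optimal for strongly convex stochastic optimization. *ICML*, 2012.

## 9 Useful inequalities

We write $H$ for Shannon entropy and $I$ for mutual information, in nats, and $d_H^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$.

For the upper bounds we may take $\mathcal X$ compact. Indeed, embed it as a Borel subset of a compact metric space. This leaves $N$ unchanged, since an estimator can map all new points to one old point.

Let $\mathcal G\subseteq\mathcal F_{t-1}$. Then $\mathrm{Law}(Z_t\mid\mathcal G)=\mathbb E[P_t\mid\mathcal G]$ belongs to $\mathcal P$. By continuity, Assumption 2.2 extends to such mixtures. Thus, if $y\in\Theta$ is $\mathcal G$-measurable and $\|\theta_t^*-y\|\le r$ on an event in $\mathcal G$, then on that event

$$\|\theta(\mathrm{Law}(Z_t\mid\mathcal G))-y\|\le Kr+\Delta.\tag{4}$$

The coupling inequality gives

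$$\mathrm{TV}\big(\mathrm{Law}(Z_t\mid\mathcal G),\mathrm{Law}(X_t\mid\mathcal G)\big)\le\mathbb P(X_t\ne Z_t\mid\mathcal G).\tag{5}$$

Any stream can be *stopped* at given budgets. At the first violation, replace the offending $P_t$ by $P_{t-1}$, or the offending $X_t$ by $Z_t$. From then on keep the distribution fixed and draw fresh clean samples. The stopped stream obeys the budgets, and it equals the original whenever the original obeys them.

**Lemma 9.1 (Le Cam and Fano).** *Let $n=N(\rho,\epsilon)\in[1,\infty)$.*

*(a) For $P,P'\in\mathcal P$ and arbitrary $Q,Q'$,*

$$\mathbf 1\{\|\theta(P)-\theta(P')\|>2\rho\}\le9n\,d_H^2(Q,Q')+\frac{\mathrm{TV}(P,Q)+\mathrm{TV}(P',Q')}{\epsilon}.$$

*(b) Let $U$ take finitely many values, and let $X\sim Q_U$, where $\mathrm{TV}(Q_u,P_u)\le\epsilon$ and $P_u\in\mathcal P$. Some ball of radius $\rho$ contains $\theta(P_U)$ with probability at least $\min\{1/2,e^{-13nI(U;X)}\}$.*

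*Proof.* (a) We may assume that the indicator is one and both total variations are at most $\epsilon$. The estimator then shows that $\mathrm{TV}(Q^{\otimes n},Q'^{\otimes n})\ge1/3$. The square of this distance is at most $n\,d_H^2(Q,Q')$.

(b) Let $\pi$ be the largest probability of such a ball, and suppose $\pi\le1/2$. On $n$ samples from $Q_U$, the estimator lands within $\rho$ of $\theta(P_U)$ with probability at least $2/3$. On data independent of $U$, it does so with probability at most $\pi$. Data processing gives $nI(U;X)\ge\mathrm{kl}(2/3,\pi)$, where $\mathrm{kl}$ is binary relative entropy.

As a function of $x=\ln(1/\pi)\ge\ln2$, the right side has derivative at least $1/3$. At $x=\ln2$ it exceeds $0.056>(\ln2)/13$. It is therefore at least $x/13$. ∎

**Lemma 9.2 (Disagreement accumulates).** *Let $\mathbb Q,\mathbb Q'$ be laws of a finite sequence, with one-step conditional laws $Q_t,Q_t'$. Let $\mathsf L_t$ be the likelihood ratio of $\mathbb Q'$ to $\mathbb Q$ on the first $t$ terms. With $\mathbb Q$-probability at least $1-\eta$, for all $t$,*

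$$\sum_{s\le t}d_H^2(Q_s,Q_s')\le\ln(1/\mathsf L_t)+2\ln(1/\eta).$$

*Proof.* We have $\int\sqrt{dQ_s\,dQ_s'}=1-d_H^2(Q_s,Q_s')/2$. Hence $\sqrt{\mathsf L_t}\exp\big(\frac12\sum_{s\le t}d_H^2(Q_s,Q_s')\big)$ is a nonnegative supermartingale starting at one. Apply Ville's maximal inequality. ∎

**Lemma 9.3 (Predicted corruption).** *Suppose $\Lambda_T\le\Lambda$ almost surely, and let $\mathcal G_t\subseteq\mathcal F_t$ be a filtration. With probability at least $1-\eta$,*

$$\sum_t\mathrm{TV}\big(\mathrm{Law}(Z_t\mid\mathcal G_{t-1}),\mathrm{Law}(X_t\mid\mathcal G_{t-1})\big)\le2\Lambda\ln(2/\eta).$$

*Proof.* The case $\Lambda=0$ is trivial. Put $b_t=\mathbb P(X_t\ne Z_t\mid\mathcal G_{t-1})$. Then $\mathbb E[\sum_{t\ge s}b_t\mid\mathcal G_{s-1}]\le\Lambda$ for each $s$. Summing out the last index repeatedly gives

$$\mathbb E\Big(\sum_tb_t\Big)^j\le j!\ \mathbb E\sum_{t_1\le\dots\le t_j}b_{t_1}\cdots b_{t_j}\le j!\,\Lambda^j.$$

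So $\mathbb E\exp(\sum_tb_t/(2\Lambda))\le2$. Apply Markov's inequality and (5). ∎

**Lemma 9.4 (Scales).**

*(a) Let $F=\mathfrak F(T,\Phi,\Lambda)$ and $F/T<\rho\le D/3$. Then $\epsilon=\rho(1+\Lambda)/(2F)$ satisfies*

$$1\le N(\rho,\epsilon)\le F/(\rho+\Phi),\qquad \Lambda/\epsilon\le2F/\rho.$$

*(b) Put $\rho_i=3^{-i}D$. Let $e_1,\dots,e_T\in[0,D]$, $a\ge1$ and $u\ge D/(3T)$. Suppose $\#\{t:e_t>a\rho_i\}\le B/\rho_i$ for every $i\ge1$ with $\rho_i>u$. Then $\sum_te_t\le3a(Tu+B\log_3(3T))$.*

*Proof.* (a) At this $(\rho,\epsilon)$, the first and third terms in (1) exceed $F$. So the second is at most $F$.

(b) The number $J$ of such indices is at most $\log_3(3T)$, and $\rho_J\le3u$. Sum the inequality $e_t\le a\rho_J+\sum_{i=1}^J3a\rho_i\mathbf 1\{e_t>a\rho_i\}$ over $t$. ∎

A *rule* is a finite list of measurable maps, each from a specified initial segment of the observations to the probability simplex over $\Theta_0$.

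**Lemma 9.5 (Removing the prior).** *Let $\mathcal S$ be a finite product of sets $\mathcal S(T',\Phi,\Lambda)$. Let the cost of a rule be a sum of expectations, one for each factor. Suppose each integrand is continuous in the path and the values of the rule, and convex in the latter. If every element of $\mathcal S$ admits a rule of cost at most $v$, then for each $v'>v$ one rule has cost at most $v'$ throughout $\mathcal S$.*

*Proof.* The path space $(\mathcal P\times\mathcal X^2)^{T'}$ is compact. The budgets define a closed subset, because drift is continuous and the corruption count is lower semicontinuous. A law is that of a stream exactly when

$$\mathbb E\Big[\psi\big((P_s,Z_s,X_s)_{s<t},P_t\big)\Big(\varphi(Z_t)-\int\varphi\,dP_t\Big)\Big]=0$$

for all $t$ and all continuous $\psi,\varphi$. These conditions are linear and closed, so $\mathcal S$ is convex and compact.

Continuous rules are dense in $L^1$ under any finite collection of laws. Restricting to them therefore leaves each infimum of the cost unchanged. For continuous rules, the cost is continuous and affine on $\mathcal S$, and convex in the rule. Fan's minimax theorem [24] states that, for such a function on a compact convex set times a convex set, the supremum and infimum can be exchanged. ∎

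## 10 Estimating the parameter on one block

Fix $\rho\ge\max\{\Delta,D/(3T)\}$ and $\epsilon>0$ with $n=N(\rho,\epsilon)\in[1,\infty)$.

**Lemma 10.1 (Compression).** *In the setting of Lemma 9.1(b), there is a map $v$ into $\Theta_0$ such that, almost surely, $\|v(U)-\theta(P_U)\|\le3\rho$, and*

$$H(v(U))\le26nI(U;X)+3.$$

*Proof.* Discard values of probability zero. Let $\bar Q$ be the law of $X$, and give $u$ the level $l(u)=1+\lfloor13n\,\mathrm{KL}(Q_u\|\bar Q)\rfloor$.

Mutual information is at most the average divergence to any fixed law. So every prior supported on level $l$ has information at most $l/(13n)$. By Lemma 9.1(b), it gives mass at least $e^{-l}$ to some ball of radius $\rho$.

Within each level, repeatedly remove the values whose parameters lie in a heaviest such ball. Let $J$ be the step at which $U$ is removed. Given $l(U)=l$, we have $\mathbb P(J>j)\le(1-e^{-l})^j$, so $J$ has mean at most $e^l$.

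A positive integer variable with mean $M$ has entropy at most $1+\ln M\le M$. Therefore

$$H(l(U),J)\le\mathbb El(U)+\big(1+\mathbb El(U)\big)\le26nI(U;X)+3.$$

The parameters in each removed set have diameter at most $2\rho$. Map the set to a net point within $\rho$ of one of them. ∎

For an integer $k\ge1$, put

$$m=n\lceil104\,\mathcal H^{1/k}\rceil,\qquad w=km,\qquad A=6(K+1)^k.$$

In the Hilbert case put $A=20\sqrt k$ instead.

**Lemma 10.2 (Block estimator).** *There is a randomized estimator $f$ with values in $\Theta_0$ such that every law in $\mathcal S(w,\rho,\epsilon m/40)$ satisfies*

$$\mathbb P\big(\|f(X_{1:w})-\theta_1^*\|\le(A+1)\rho\big)\ge c_0:=e^{-21}.$$

*Proof.* First fix the law, and write $a=\theta_1^*$. Thus $\|\theta_t^*-a\|\le\rho$ for all $t\le w$.

We construct descriptions $U_0,\dots,U_k$ with values in $\Theta_0\cup\{\perp\}$, where $\perp$ marks failure. The first, $U_0$, is a net point nearest to $a$. Each $U_j$ is a function of $(U_0,X_{1:jm})$. Put $h_j=H(U_j\mid X_{1:jm})$, so that $h_0\le\mathcal H$.

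*Step 1: construction.* Given $U_j$, consider the rounds $jm<t\le(j+1)m$. Let $\lambda_j$ be the expected number of corruptions in them. By the chain rule, the quantities $I(U_j;X_t\mid X_{<t})$ sum to at most $h_j$ over these rounds. Hence some deterministic $t$ among them satisfies

$$I(U_j;X_t\mid X_{<t})\le2h_j/m,\qquad \mathbb P(X_t\ne Z_t)\le2\lambda_j/m.\tag{6}$$

Let $\mathcal G=\sigma(U_j,X_{<t})\subseteq\mathcal F_{t-1}$. Let $P'$ and $Q'$ be the laws of $Z_t$ and $X_t$ given $\mathcal G$, and define

$$E=\{U_j\ne\perp,\ \mathrm{TV}(P',Q')\le\epsilon\}\in\mathcal G.$$

Conditionally on $X_{<t}$ and $E$, the pair $(U_j,X_t)$ satisfies the hypotheses of Lemma 10.1. On $E$, let $U_{j+1}=v(U_j)$ for the resulting map $v$. Off $E$, let $U_{j+1}=\perp$. There are finitely many maps $\Theta_0\to\Theta_0$, so taking the first suitable one is a measurable choice. On $E$,

$$\|U_{j+1}-\theta(P')\|\le3\rho.\tag{7}$$

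By (5), (6) and Markov's inequality,

$$\mathbb P(U_k=\perp)\le\sum_j\frac{2\lambda_j}{m\epsilon}\le0.05.$$

*Step 2: entropy.* Since $\mathbf 1_E$ is a function of $(U_j,X_{<t})$, conditioning on it cannot increase the information in (6). Lemma 10.1 therefore gives

$$h_{j+1}\le H(U_{j+1}\mid X_{<t})\le\ln2+3+\frac{52n}{m}h_j\le4+\frac{h_j}{2\mathcal H^{1/k}}.$$

Iterating yields $h_k\le9$.

*Step 3: accuracy.* Suppose $\|U_j-a\|\le r_j$ whenever $U_j\ne\perp$; we may take $r_0=\rho$. On $E$, inequality (4) gives $\|\theta(P')-U_j\|\le K(r_j+\rho)+\rho$. By (7), we may take

$$r_{j+1}=(K+1)r_j+(K+4)\rho.$$

Then $r_{j+1}+5\rho\le(K+1)(r_j+5\rho)$, so $r_k\le6(K+1)^k\rho$.

In the Hilbert case, put $e_j=\mathbb E[\|U_j-a\|^2;\,U_j\ne\perp]$ and $\bar a=\mathbb E[a\mid\mathcal G]$. Here $\theta(P')=\mathbb E[\theta_t^*\mid\mathcal G]$ is within $\rho$ of $\bar a$. Since $U_j$, $U_{j+1}$ and $E$ are $\mathcal G$-measurable, orthogonality and (7) give

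$$e_{j+1}=\mathbb E[\|a-\bar a\|^2;E]+\mathbb E[\|\bar a-U_{j+1}\|^2;E]\le e_j+16\rho^2.$$

So $e_k\le17k\rho^2$, and Markov's inequality bounds the probability of an error above $20\sqrt k\rho$ by $0.05$.

In both cases, with probability at least $0.9$, we have $U_k\ne\perp$ and $\|U_k-a\|\le A\rho$.

*Step 4: guessing.* Let $p(\cdot\mid X_{1:w})$ be the conditional law of $U_k$. Since $h_k\le9$, the event $p(U_k\mid X_{1:w})<e^{-20}$ has probability at most $0.45$. Draw an estimate from this conditional law, replacing $\perp$ by any net point. It lies within $A\rho$ of $a$ with probability at least $0.45e^{-20}>c_0$.

Finally, apply Lemma 9.5 with a continuous loss in $[0,1]$ that is zero up to distance $A\rho$ and one from distance $(A+1)\rho$ onward. This removes the dependence on the law. ∎

## 11 Proof of Theorem 4.1

Write $F=\mathfrak F(T,\Phi,\Lambda)$, $\eta=\delta/(4T)$ and $\ell=\ln(1/\eta)$. Fix $\rho$ with $\max\{F/T,\Delta\}<\rho\le D/3$. Take $\epsilon$ from Lemma 9.4(a), and use the notation of Section 10. Extend the stream past $T$ with a constant distribution and no corruption.

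*Step 1: restarts.* Put $\tau_1=1$. Let $y_i$ be the output of $f$, with fresh coins, on the $w$ observations starting at $\tau_i$. Let $\tau_{i+1}$ be the first $t\ge\tau_i+w$ with

$$\|\theta_t^*-y_i\|>(A+2)\rho.$$

These times are used only in the analysis. Given the coins, they are predictable, so the process starting at $\tau_i$ is again a stream.

Stop the block starting at $\tau_i$ at the budgets $(\rho,\epsilon m/40)$. Call $i$ *successful* if $f$, run on this stopped block with the same coins, lands within $(A+1)\rho$ of $\theta_{\tau_i}^*$. By Lemma 10.2, this has conditional probability at least $c_0$ given everything before the block.

Suppose $i$ is successful and $\tau_{i+1}\le T$. Then either the drift from $\tau_i$ to $\tau_{i+1}$ exceeds $\rho$, or the block has more than $\epsilon m/40$ corruptions. So there are at most

$$M=\Phi/\rho+40\Lambda/(\epsilon m)$$

such indices. Put $S=\lceil(2M+8\ell)/c_0\rceil$. Comparison with a binomial variable and the Chernoff bound give

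$$\mathbb P(\tau_{S+1}\le T)\le\mathbb P(\mathrm{Bin}(S,c_0)\le M)\le\eta.$$

The stream is independent of the coins, so we can fix coins for which this bound holds. Lemma 9.4(a) also gives

$$nS\le C\big(n\Phi/\rho+\Lambda/\epsilon+n\ell\big)\le C\ell F/\rho.\tag{8}$$

*Step 2: a plug-in that is told the restart times.* Let $W_t=\mathbf 1\{t\in\{\tau_1,\dots,\tau_{S+1}\}\}$, and put

$$\mathcal G_{t-1}=\sigma(X_{<t},W_{1:t})\subseteq\mathcal F_{t-1}.$$

Let $P_t'$ and $Q_t'$ be the laws of $Z_t$ and $X_t$ given $\mathcal G_{t-1}$.

For $i\le S$, the event $\{\tau_i+w\le t<\tau_{i+1}\}$ belongs to $\mathcal G_{t-1}$. On it, $y_i$ is $\mathcal G_{t-1}$-measurable and within $(A+2)\rho$ of $\theta_t^*$. By (4),

$$\|\theta(P_t')-\theta_t^*\|\le\big((K+1)(A+2)+1\big)\rho.\tag{9}$$

If $\tau_{S+1}>T$, this covers all but at most $Sw$ rounds.

*Step 3: removing the restart times.* The sequence $W_{1:T}$ lies in a set $\mathcal W$ of size at most $(T+1)^{S+1}$. Apply Lemma 9.2 to $(W_1,X_1,\dots,W_T,X_T)$. Let $\mathbb Q$ be its true law. Under $\mathbb Q'$, let $X_{1:T}$ keep its law, and let $W_{1:T}$ be independent of it and uniform on $\mathcal W$.

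The final likelihood ratio is

$$\frac{1}{|\mathcal W|\,\mathbb Q(W_{1:T}\mid X_{1:T})}\ge\frac1{|\mathcal W|}.$$

The conditional laws of $X_t$ are $Q_t'$ under $\mathbb Q$ and $\bar Q_t$ under $\mathbb Q'$. So, with probability at least $1-\eta$,

$$\sum_td_H^2(Q_t',\bar Q_t)\le(S+1)\ln(T+1)+2\ell\le CS\ell.$$

Two applications of Lemma 9.3 give, with probability at least $1-2\eta$,

$$\sum_t\big(\mathrm{TV}(P_t',Q_t')+\mathrm{TV}(\bar P_t,\bar Q_t)\big)\le C\Lambda\ell.$$

By Lemma 9.1(a), at most $C(nS\ell+\Lambda\ell/\epsilon)$ rounds have $\|\theta(P_t')-\vartheta_t\|>2\rho$.

*Step 4: summing over scales.* Put $A'=(K+1)(A+2)+3$. Combine Step 3 with (8) and (9). With probability at least $1-4\eta$,

$$\#\{t:\|\vartheta_t-\theta_t^*\|>A'\rho\}\le Ck\mathcal H^{1/k}\ell^2F/\rho.$$

Apply Lemma 9.4(b) with $u=\max\{F/T,\Delta\}$, taking a union bound over at most $T$ scales. With probability at least $1-\delta$,

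$$\sum_t\|\vartheta_t-\theta_t^*\|\le CA'k\mathcal H^{1/k}\ell^3(F+T\Delta).$$

It remains to choose $k$ so that $A'k\mathcal H^{1/k}\le CL$. In the Hilbert case, take $k=\lceil\ln\mathcal H\rceil$. In general, let $s=\sqrt{\ln(K+1)\ln\mathcal H}$ and $k=\lceil s/\ln(K+1)\rceil$. Then $A'\le CK^2e^s$, $\mathcal H^{1/k}\le e^s$ and $k\le2e^s$. ∎

## 12 Proof of Theorem 5.1

Put $\eta=\delta/(24T^2|G|^4)$ and $\ell=\ln(1/\eta)$. Then $\ell\le C\ln(T/\delta)$ and $|G|\le C\ell^2$.

### 12.1 Analysis of Algorithm 1

Fix any input laws. Choose versions of $\bar P_t^g\in\mathcal P$ and $\bar Q_t^g$ on all histories, and put $b_t^g=\mathrm{TV}(\bar P_t^g,\bar Q_t^g)$. Suppose the stream has law $\mathbb P^g$. We claim that, outside an event of probability $4T|G|^2\eta$, the following four statements hold.

1. $\sum_t\|\vartheta_t^g-\theta_t^*\|\le CL\ell^3(F_g+T\Delta)$.
2. $p_{t-1}^g\ge\eta$ for all $t$.
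3. Whenever $p_{t-1}^{g'}\ge\eta$, we have $\sum_{s\le t}d_H^2(\bar Q_s^g,\bar Q_s^{g'})\le C\ell$.
4. Whenever $p_{t-1}^{g'}\ge\eta$, we have $\sum_{s\le t}b_s^{g'}\le2\Lambda_{g'}\ln(2/\eta^2)$.

Statement 1 is Theorem 4.1 with failure probability $\eta$. Statement 2 follows from $\mathbb P^g(p_{t-1}^g<\eta)\le\eta$ and a union bound.

For statement 3, apply Lemma 9.2 to each $g'$. The likelihood ratio at time $t-1$ is $p_{t-1}^{g'}/p_{t-1}^g\ge\eta/|G|$, and round $t$ adds at most $2$ to the sum.

For statement 4, let $V$ be the event that the sum exceeds its bound. It depends only on $X_{<t}$, and Lemma 9.3 gives $\mathbb P^{g'}(V)\le\eta^2$. A change of measure gives

$$\mathbb P^g(V,\ p_{t-1}^{g'}\ge\eta)\le(|G|/\eta)\,\mathbb P^{g'}(V)\le|G|\eta.$$

A union bound over $t$ and $g'$ proves the claim.

Assume all four statements. By statement 2, every selected label $g'$ has $F_{g'}\le F_g$. Fix one, and let $t'$ be the last round in which it is selected.

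For $F_g/T<\rho\le D/3$, Lemma 9.4(a) applies to both $g$ and $g'$. Let $\epsilon$ be the larger of the two resulting values. Whichever label supplies it,

$$N(\rho,\epsilon)\le F_g/\rho,\qquad(\Lambda_g+\Lambda_{g'})/\epsilon\le4F_g/\rho.$$

Lemma 9.1(a), with statements 2 to 4, now gives

$$\#\{s\le t':\|\vartheta_s^{g'}-\vartheta_s^g\|>2\rho\}\le C\ell F_g/\rho.$$

By Lemma 9.4(b), $\sum_{s\le t'}\|\vartheta_s^{g'}-\vartheta_s^g\|\le C\ell^2F_g$.

Sum this over the selected labels and add statement 1. Rounding the outputs to $\Theta_0$ costs at most $D/3\le F_g$ more. Hence, for every $g$, the rounded algorithm satisfies

$$\mathbb P^g(\mathrm{Reg}_T>B_g)\le4T|G|^2\eta,\qquad B_g:=CL\ell^4(F_g+T\Delta).\tag{10}$$

### 12.2 One algorithm for all streams

Regard a rule as a deterministic algorithm: in round $t$, it maps $X_{<t}$ to a probability vector over $\Theta_0$ and outputs the barycenter. Its regret is at most $DT$, and is convex in the rule. Give it the cost

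$$\sum_{g\in G}\mathbb E^g(\mathrm{Reg}_T-B_g)_+.$$

By (10), every choice of laws admits a rule of cost at most $4DT^2|G|^3\eta=\delta D/(6|G|)$. Lemma 9.5 gives one rule of cost at most $\delta D/(3|G|)$ for all choices. By Markov's inequality, this rule satisfies

$$\mathbb P(\mathrm{Reg}_T>B_g+D/3)\le\delta/|G|\tag{11}$$

for every $g$ and every law in $\mathcal S(T,\Phi_g,\Lambda_g)$. The algorithm is deterministic, so (11) also covers adversaries who react to its outputs.

Given an arbitrary stream, apply (11) to its stopped version for each $g$. With probability at least $1-\delta$, we get $\mathrm{Reg}_T\le B_g+D/3$ for every $g$ with $\Phi_T\le\Phi_g$ and $\Lambda_T\le\Lambda_g$.

One such $g$ has $\Phi_g\le\max\{2\Phi_T,D/T\}$ and $1+\Lambda_g\le2(1+\Lambda_T)$. For $\rho\ge D/(3T)$, passing to these budgets multiplies each term in (1) by at most $4$. Smaller $\rho$ contribute at most $D/3$. Thus $F_g\le4\,\mathfrak F(T,\Phi_T,\Lambda_T)$, which proves the theorem. ∎

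## 13 Proofs of Lower Bounds on Estimation Regret

### 13.1 Proof of Theorem 2.3

Fix an algorithm. Let $R$ be its largest expected regret over streams in $\mathcal S(T,\Phi,\Lambda)$ with deterministic $(P_t)$. We build an i.i.d. estimator from it.

*Step 1: a crude bound.* Take two distributions whose parameters are $D$ apart. Their equal mixture is within total variation $1/2$ of both, and its parameter is at least $D/2$ from that of one of them.

In each of the first $\min\{T,1+\lfloor\Phi/D\rfloor\}$ rounds, choose between that distribution and the mixture by an independent fair coin. Afterwards keep the distribution fixed. Each of these rounds costs at least $D/8$ in expectation. Averaging over the coins gives

$$R\ge\tfrac1{16}\min\{DT,\ D+\Phi\}.$$

Since $\mathfrak F\le DT$, we may assume $R\ge(D+\Phi)/16$. By (1), it now suffices to prove

$$N(\rho,\epsilon)\le\frac{CR\ln^2T}{\rho+\Phi}\quad\text{when}\quad\rho<D,\quad\rho T\ge72R,\quad\frac{\rho(1+\Lambda)}{\epsilon}\ge432R.\tag{12}$$

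*Step 2: a local estimator.* Fix $r\in[\rho/6,D/6]$ and $a\in\Theta$. Put

$$T'=\lceil6R/r\rceil,\qquad B=1+\lfloor\Phi/(12r)\rfloor,\qquad w=\lceil T'/B\rceil.$$

Then $T'\le12R/r\le T$, $\epsilon T'\le(1+\Lambda)/6$, and $w\le CR/(\rho+\Phi)$.

We claim that some estimator with $w$ samples has error at most $r$, with probability at least $2/3$, whenever $\|\theta(P)-a\|\le6r$ and $\mathrm{TV}(P,Q)\le\epsilon$.

Suppose not. Split the first $T'$ rounds into at most $B$ blocks of length at most $w$, and choose a pair $(P,Q)$ for each block in turn. Given the earlier pairs, the algorithm defines a randomized estimator: simulate the earlier blocks, supply the input samples as the current block, and return the output of a uniformly random round in it. Choose an admissible pair on which this estimator fails with probability above $1/3$.

In each block, draw $(Z_t,X_t)$ independently from an optimal coupling of its pair. After round $T'$, use no drift or corruption. The total drift is at most $12r(B-1)\le\Phi$. In expectation, more than $T'/3$ of the first $T'$ rounds have error above $r$.

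The number of corruptions exceeds $\Lambda$ with probability at most $\epsilon T'/(1+\Lambda)\le1/6$. Suppress all corruptions after the first $\Lambda$. The resulting stream obeys the budgets and has expected regret greater than $rT'/6\ge R$. This contradiction proves the claim.

*Step 3: localization.* Start from any $a\in\Theta$ and $r=D/6$. Run the local estimator on $\lceil C\ln T\rceil$ fresh batches. From a finite $r$-net of $\Theta$, choose a point within $2r$ of more than half the outputs.

If $\|\theta(P)-a\|\le6r$, then with probability at least $1-1/(3T)$ most outputs are within $r$ of $\theta(P)$. In that case a suitable net point exists, and every suitable point is within $3r$ of $\theta(P)$.

If $3r\le\rho$, return this point. Otherwise take it as the new $a$, halve $r$, and repeat. Throughout, $r\ge\rho/6$. Since $\rho\ge D/T$, there are at most $1+\log_2T\le T$ stages. The total failure probability is at most $1/3$, and the number of samples satisfies (12). ∎

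### 13.2 Proof of Proposition 2.4

Let $\bar P=\sum_i\lambda_iP_i$ with $\theta(P_i)=a$ for all $i$. In one stream, draw each round's distribution independently according to the weights $\lambda_i$. In another, use $\bar P$ throughout. Neither stream has drift or corruption, and their observations have the same law. Their expected regrets therefore sum to at least $T\|\theta(\bar P)-a\|$. This proves the first claim.

Now let $\theta$ be real-valued, with $\theta(P_i)\le a+r$ for all $i$ and $\theta(\bar P)>a+r$. By continuity, there are $s_i\in(0,1]$ such that

$$P_i'=\bar P+s_i(P_i-\bar P)$$

has parameter exactly $a+r$. Mixing the $P_i'$ with weights proportional to $\lambda_i/s_i$ gives $\bar P$. Hence $\theta(\bar P)\le a+r+\Delta_0$. The lower bound on $\theta(\bar P)$ is symmetric. ∎

## 14 Proofs of the corollaries and examples

**Corollaries 5.2 and 5.3.** Apply Theorem 5.1 with $\delta=1/T$. The failure event contributes at most $D\le3\mathfrak F$ to the expected regret. Theorem 2.3 gives the lower bound. For real parameters, also use Proposition 2.4 and the bound $L\le C\mathcal H=O(\ln T)$. ∎

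**Corollary 5.4.** If $\epsilon\le(\rho/\beta)^s$, the minimum in (1) is at most

$$\min\{\rho T,\alpha^q\rho^{1-q}\}+\min\{\rho T,\Phi\alpha^q\rho^{-q}\}.$$

Otherwise it is at most $\min\{\rho T,(1+\Lambda)\beta^s\rho^{1-s}\}$. Each of these three minima is at most its value where the two arguments coincide. ∎

**Remark 5.5.** Write $\mathcal R_P$ for the risk. If $\bar P=\sum_i\lambda_iP_i$ and $\|\theta(P_i)-a\|\le r$, then

$$\frac\mu2\|a-\theta(\bar P)\|^2\le\mathcal R_{\bar P}(a)-\min\mathcal R_{\bar P}\le\sum_i\lambda_i\big(\mathcal R_{P_i}(a)-\min\mathcal R_{P_i}\big)\le\frac{\kappa\mu}2r^2.$$

So $K=\sqrt\kappa$ and $\Delta=0$. Strong convexity also gives $D\le\sigma/\mu$.

Projected SGD with step sizes $1/(\mu t)$ has mean squared error at most $4\sigma^2/(\mu^2n)$ on $n$ clean samples [25, Lemma 1]. With $n=\lceil24\sigma^2/(\mu\rho)^2\rceil$, it has error at most $\rho$ with probability at least $5/6$. Contamination $\epsilon\le1/(6n)$ lowers this by at most $1/6$. So Corollary 5.4 applies with $q=s=2$, $\alpha=5\sigma/\mu$ and $\beta=13\sigma/\mu$. ∎

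**Equation (3).** Write $\pi=T^{-1/2}$ and $h=T^{-1/3}$. Let $Y$ be the sign, and let $J$ indicate the precise sensor.

Under contamination $\epsilon$, the statistic $JY/\pi$ has bias at most $2\epsilon/\pi$ and variance at most $(\pi+\epsilon)/\pi^2$. Averaging it gives $N(\rho,\pi\rho/4)\le C/(\pi\rho^2)$ for $\rho<2$.

The statistic $(1-J)Y/(h(1-\pi))$ has bias at most $4\epsilon/h$ and variance at most $4/h^2$. Averaging it gives $N(\rho,h\rho/8)\le C/(h\rho)^2$. Corollary 5.4, with $q=2$ and $s=1$, now gives the two upper bounds.

With $\epsilon=\pi$, the adversary can replace every precise sign by a fair coin. The resulting laws for $\theta=\pm1$ have $d_H^2\le2h^2$. Lemma 9.1(a), in the case where both total variations are at most $\epsilon$, gives $9N\,d_H^2\ge1$. Thus $N(1/2,\pi)\ge T^{2/3}/18$. At $(\rho,\epsilon)=(1/2,\pi)$, all three terms in (1) are at least $T/18$. ∎
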